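# The Optimal Number of Sensors for Bayesian Two-stage Sequential Change Diagnosis

Claude

*Autonomous unpublished manuscript*

***Abstract*—A change starts at a uniformly chosen sensor of a linear ($d=1$) or rectangular ($d=2$) array and spreads with geometric delays. It must first be detected and then identified. We ask which array has the smallest Bayesian cost when sensors are free and the unit delay cost $c$ tends to zero. We assume exponential moment and nonlattice conditions, impose mild restrictions on the rates and costs, and exclude two kinds of ties. We prove that a best array exists and that each of its sides is asymptotic to an explicit constant times $(\log 1/c)^{(d+2)/(d+1)}$. The optimal number of sensors therefore has order $(\log 1/c)^{3/2}$ on the line and $(\log 1/c)^{8/3}$ in the plane. Typically, only a vanishing fraction of these sensors is reached before the final decision. The proof determines how the cost depends on the array to within a vanishing fraction of one time slot. A threshold rule attains this precision.**

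***Index Terms*—Array Design, Change Diagnosis, Quickest Detection, Renewal Theory**

## I. Introduction

In sequential change diagnosis (SCD), an observer must detect a change in distribution and name the new distribution [2], [3]. In the two-stage version [4], sampling may continue between the alarm and the identification. Ma, Lai and Cui [1] studied this problem for a change that spreads across a linear or 2D lattice array. They showed that a given larger array beats a given smaller one once the delay cost is small enough. Their simulations also show that the order can reverse at a fixed delay cost: a $5\times5$ array can beat both a $2\times2$ and a $10\times10$ array [1, Table III].

This suggests a design question: for a given delay cost, which array is best? Two effects compete. A change that starts near the edge affects fewer sensors, and this happens less often in a large array. On the other hand, a large array has more possible origins to search. Let $T=(\log 1/c)^{1/(d+1)}$, which is the order of the delay. Near the optimum, the first effect adds a delay of order $T^2/n$ for side length $n$, and the second adds one of order $T^{-d}\log n$. They balance at $n\asymp T^{d+2}$.

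To our knowledge, earlier results do not locate this balance. The analyses of propagating changes in [1], [5]–[8] keep the array fixed, as does the second-order theory of [9]. Chan [10] obtained first-order delays for a growing number of streams without propagation. Sridhar and Poor [11] showed that locating a deterministic lattice cascade among $L$ candidate origins takes time of order $(\log L)^{1/(d+1)}$. An optimal number of nodes was found numerically in [12], for a different tradeoff in which the total sampling rate is fixed. In our problem, doubling the sides of the best array changes the cost by only $\Theta(cT^{-d})$. Even an error of $o(c)$, the standard of third-order Bayes optimality [13], is too coarse to detect this.

Under Assumptions 1–3 below, this paper makes three contributions. Firstly, we find the optimal array among all lines or all rectangles, including the constant (Theorem 1). Secondly, we show that identification affects this constant through a sharp dichotomy, governed by a likelihood-ratio moment of order $1/(d+2)$. Thirdly, on arrays of the relevant size, we give a threshold rule whose excess cost is $o(cT^{-m})$ for every $m$.

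Some of our tools are classical. Comparison with a pathwise minimum goes back to Bickel and Yahav [14]. Fractional moments are a standard way to bound random sums, and Lemma 5 follows Feller's weak law with truncated means [15]. Lemma 4 plays the role of the nonlinear Blackwell theorem of Lai and Siegmund [16]. Their theorem does not apply here, because our log-likelihood increments grow without bound.

Section II formulates the problem, and Section III analyzes the posterior probabilities. Section IV gives the threshold rule, and Section V determines the optimal array. Section VI contains an example, and Section VII concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Change Propagation Model

We use the model of [1]. Fix $d\in\{1,2\}$. The array $\mathcal A=\prod_{l=1}^d\{1,\dots,n_l\}$ has $L=\prod_l n_l$ sensors and shortest side $n_-$. The change time $\lambda$, type $\theta\in\mathcal I=\{1,\dots,I\}$ and origin $S$ are independent. We have $\mathbb P(\lambda=k)=\rho(1-\rho)^k$ for $k\ge0$ and $\mathbb P(\theta=i)=v_i>0$, and $S$ is uniform on $\mathcal A$.

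For $d=2$, let the delays $G_1,G_2,\dots$ be independent with $\mathbb P(G_m=g)=\rho_1(1-\rho_1)^g$, $g\ge0$. *Layer* $m$ consists of the sensors at $\ell^1$-distance $m$ from $S$. It is affected from slot $\lambda_m=\lambda+G_1+\dots+G_m$ onward. In this case we set $\rho_2=\rho_1$.

For $d=1$, the left and right sides have independent delay sequences with parameters $\rho_1$ and $\rho_2$. The notation $G_m$, $\lambda_m$ and "layer $m$" then refers to the right side.

Equivalently, in each slot $k\ge\lambda$, each radius makes an independent jump $J$ with $\mathbb P(J=m)=(1-\rho_e)\rho_e^m$, where $e\in\{1,2\}$. Its speed is $u_e=\rho_e/(1-\rho_e)$. We call $\lambda$, $S$ and the delays together the *propagation*.

### B. Observation Model

A *cell* is a pair of a slot $k\ge1$ and a sensor. Given $\theta$ and the propagation, the cells yield independent samples, with density $f_\theta$ if affected and $f_0$ otherwise. The samples up to slot $k$ generate $\mathcal F_k$.

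Let $\mathcal I_0=\mathcal I\cup\{0\}$ and $\ell_j=f_j/f_0$. Write $\mathsf E_i$ for expectation over one sample from $f_i$, and put $q(i,j)=\mathsf E_i\log(f_i/f_j)$.

**Assumption 1.** *The laws $f_0,\dots,f_I$ are distinct and mutually absolutely continuous. Each $\log\ell_j$ has a finite moment generating function near zero under each of these laws. For $i\in\mathcal I$, the law of $\log\ell_i$ under $f_i$ is not supported on an arithmetic progression.*

### C. Array Sizing Problem

A rule $\delta=(\tau,\tau',\hat\theta)$ consists of an alarm time $\tau$, an identification time $\tau'\ge\tau$, and an $\mathcal F_{\tau'}$-measurable decision $\hat\theta\in\mathcal I_0$. Both times are finite stopping times. With $\Theta_k=\theta\mathbf 1_{\{\lambda\le k\}}$, the Bayesian cost is

$$\mathcal C(\delta)=c\,\mathbb E(\tau-\lambda)_++rc\,\mathbb E(\tau'-\tau)+a\,\mathbb P(\tau<\lambda)+\mathbb E\,b_{\Theta_{\tau'}\hat\theta}.$$

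Here $a>0$, $b_{ii}=0$, and $b_{ij}>0$ for $i\ne j$. Let $\mathcal C^*(\mathbf n,c)=\inf_\delta\mathcal C(\delta)$. We minimize $\mathcal C^*$ over $\mathbf n=(n_l)$ as $c\to0$, with all other parameters fixed.

**Assumption 2.** *We have $0<\rho\le\rho_e<1$ for $e=1,2$, and $0<r<1$. Moreover, $b_{0i}/r\ge a/(1-r)$ for all $i\in\mathcal I$.*

Thus a change is no more likely per slot than a propagation step, and detection is the more urgent task. Next, with $\sup\emptyset=0$, define

$$\eta_i=\sup\{\eta>0:\ \mathsf E_i\ell_j^\eta<1\text{ for all }j\in\mathcal I\setminus\{i\}\}.$$

**Assumption 3.** *For all $i\in\mathcal I$, we have $\eta_i\ne1/(d+2)$, and $q(i,j)\ne q(i,0)$ for $j\in\mathcal I\setminus\{i\}$.*

We call type $i$ *masked*, and set $\chi_i=1$, if $\eta_i<1/(d+2)$. Otherwise it is *clear*, and $\chi_i=0$. Assumptions 1–3 are in force throughout.

### D. Notation

The scales of the problem are

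$$\beta=\log\frac1c,\qquad T=\beta^{1/(d+1)},\qquad y=\log T,\qquad L_0=T^{d(d+2)},\qquad x_l=\frac{n_l}{T^{d+2}}.$$

Let $p_e=u_e/(u_1+u_2)$. Let $\omega=(u_1+u_2)/2$ if $d=1$, and $\omega=2u_1^2/3$ if $d=2$. Away from the boundary, about $\omega t^{d+1}$ cells are affected within $t$ slots of the change. Put

$$q_i=q(i,0),\quad q_i'=\min_{j\in\mathcal I_0\setminus\{i\}}q(i,j),\quad t_i=(\omega q_i)^{-\frac1{d+1}},\quad t_i'=(\omega q_i')^{-\frac1{d+1}}.$$

Limits are taken along arbitrary sequences of arrays with $c\to0$. A sequence is *regular* if $n_-/T\to\infty$ and $\log L=o(\beta)$. The positive constants $C$ and $\kappa$ may change from line to line. An event holds *with high probability* (whp) if it fails with probability $o(T^{-m})$ for every $m$. Unless stated otherwise, arguments about type $i$ are conditional on $\theta=i$.

Fix $H_0$ with $H_0^{d+1}\min(p_1,p_2,1/4)\ge2\max_i(t_i')^{d+1}$. Set $H=\lceil H_0T\rceil$. For type $i$, set $t_0=\lceil t_iT/2\rceil$ and $\mathcal T=\{t_0,\dots,H\}$.

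The propagation is *typical* if $\lambda\le\sqrt T$ and, for $0\le t\le H$, each radius at slot $\lambda+t$ is within $T^{0.6}$ of $u_et$. Here radii are not truncated at the boundary. By Bernstein's inequality, the propagation is typical whp.

## III. Posterior Probability Analysis

Let $\Pi_k^{(j)}=\mathbb P(\Theta_k=j\mid\mathcal F_k)$. A *history* $h$ at time $k$ specifies a start time $m\le k$, an origin $s$, and the affected subsets of $\mathcal A$ in slots $m,\dots,k$. Let $A_h$ be its set of affected cells, and let

$$w_h=\rho(1-\rho)^{m-k-1}\,\mathbb P(h\mid\lambda=m,S=s).$$

Write $\ell_j(A)$ for the product of $\ell_j$ over the samples in a set $A$ of cells. With $v_0=1$, Bayes' rule gives

$$\Pi_k^{(j)}\propto v_jX_k^{(j)},\qquad X_k^{(0)}=L,\qquad X_k^{(j)}=\sum_hw_h\ell_j(A_h)\quad(j\in\mathcal I).\tag{1}$$

Let $A_k$ be the set of cells actually affected by time $k$. For type $i$, put $\mu_j=\mathsf E_i\log\ell_j=q_i-q(i,j)$.

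**Lemma 1.** *Uniformly over arrays and origins, whp for all $k\le\lambda+H$ and $j\in\mathcal I_0$,*

$$\log X_k^{(j)}=\max\{\log L,\ \mu_j|A_k|\}+O(\sqrt\beta\log T).$$

*Proof.* This is shown in Appendix A. □

Let $B_j(\Pi)=\sum_ib_{ij}\Pi^{(i)}$ and $B=\min_jB_j$. The normalized posterior losses of the two stages are

$$Y_k=\frac{a\Pi_k^{(0)}}{(1-r)c},\qquad Y_k'=\frac{B(\Pi_k)}{rc}.$$

The quantity $B(\Pi)$ is within constant factors of the second largest entry of $\Pi$. Hence Lemma 1 gives, whp for all $k\le\lambda+H$,

$$\begin{aligned}\log Y_k&=\beta-(q_i|A_k|-\log L)_++o(\beta),\\ \log Y_k'&=\beta-\min\{(q_i|A_k|-\log L)_+,\ q_i'|A_k|\}+o(\beta).\end{aligned}\tag{2}$$

## IV. A Threshold Rule

Every rule satisfies

$$\frac{\mathcal C(\delta)}c\ge(1-r)\mathbb E[(\tau-\lambda)_++Y_\tau]+r\mathbb E[(\tau'-\lambda)_++Y'_{\tau'}]+r\mathbb E[\tau'\wedge\lambda-\tau\wedge\lambda].\tag{3}$$

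Equality holds when $\hat\theta$ minimizes $B_j(\Pi_{\tau'})$. The last term is nonnegative. Define the pathwise minima

$$F=H\wedge\inf_k[(k-\lambda)_++Y_k],\qquad F'=H\wedge\inf_k[(k-\lambda)_++Y_k'],$$

and let $P=(1-r)\mathbb EF+r\mathbb EF'$. By (3), every array satisfies

$$\mathcal C^*(\mathbf n,c)\ge cP.\tag{4}$$

Let $\delta_0$ be the rule

$$\tau=\inf\{k:Y_k\le1\},\qquad\tau'=\inf\{k\ge\tau:Y_k'\le1\},\qquad\hat\theta=\arg\min_jB_j(\Pi_{\tau'}).$$

It can be run with the posterior recursions of [1]. Unlike the thresholds in [1, (16)], its thresholds do not depend on $L$.

**Proposition 1.** *For regular arrays with $L\le T^{10}$, we have $\mathcal C(\delta_0)=cP+o(cT^{-m})$ for every $m$.*

*Proof.* This is shown in Appendix B. □

## V. The Optimal Number of Sensors

Define

$$\zeta=\frac12\sum_{e=1}^2u_e\int_0^1\Big[(1-p_ez^{d+1})^{-2/(d+1)}-1\Big]dz,$$

$$\alpha=\zeta\sum_iv_i\big[(1-r)t_i^2+r(t_i')^2\big],\qquad\gamma=\frac1{d+1}\sum_iv_i(1-r\chi_i)t_i.\tag{5}$$

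Both $\alpha$ and $\gamma$ are positive. Also put $\bar t=\sum_iv_i[(1-r)t_i+rt_i']$.

### A. Cost of the Boundary

An origin is in the *bulk* if it is farther than $2MT$ from every wall of the array. The large constant $M>H_0\max_eu_e$ is fixed in Lemma 3. Let $P^\circ$ be defined like $P$, but conditionally on a bulk origin.

**Proposition 2.** *(a) If $n_-/T$ stays bounded, or $(\log L)/\beta$ stays bounded away from zero, then $\liminf P/T>\bar t$.*

*(b) For regular arrays, $P/T\to\bar t$ and*

$$P=P^\circ+(\alpha+o(1))\,T^2\sum_l\frac1{n_l}.$$

*Proof.* This is shown in Appendix C. □

### B. Cost of the Search

Let $\gamma_1=(1-r)\sum_iv_it_i/(d+1)$.

**Proposition 3.** *There is a number $P_0=P_0(c)$, independent of the array, such that $R=T^d(P^\circ-P_0)$ has the following properties for regular arrays.*

*(a) $R\ge-Cy$.*

*(b) If $L\ge L_0$, then $R\ge(\gamma_1+o(1))\log(L/L_0)-o(1)$.*

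*(c) If $y^{-2}\le x_l\le y^2$ for all $l$, then $R=(\gamma+o(1))\log(L/L_0)+o(1)$.*

*Proof.* This is shown in Appendix E, using the tools of Appendix D. □

The factor $1-r\chi_i$ in (5) has a simple meaning. For a clear type, the evidence for wrong diagnoses comes from the whole array, so identification also pays for the search. For a masked type, that evidence comes mainly from the affected region and does not grow with the array.

### C. The Optimal Array

**Theorem 1.** *Let $d\in\{1,2\}$, and let Assumptions 1–3 hold.*

*(a) Uniformly for $x_l$ in compact subsets of $(0,\infty)$,*

$$\frac{\mathcal C^*(\mathbf n,c)}c=P_0(c)+T^{-d}\left[\sum_{l=1}^d\Big(\frac\alpha{x_l}+\gamma\log x_l\Big)+o(1)\right],\tag{6}$$

*where $P_0(c)\sim\bar t\,T$. The cost of $\delta_0$ has the same expansion.*

*(b) For small $c$, the minimum of $\mathcal C^*(\mathbf n,c)$ over $\mathbf n\in\mathbb N^d$ is attained. Every choice of minimizers satisfies*

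$$n_l^*\sim\frac\alpha\gamma\Big(\log\frac1c\Big)^{\frac{d+2}{d+1}},\qquad l=1,\dots,d.\tag{7}$$

*Proof.* Part (a) follows from (4) and Propositions 1, 2(b) and 3(c), since $\log(L/L_0)=\sum_l\log x_l$.

For (b), take any sequence of arrays that cost no more than the array with all sides $\lceil(\alpha/\gamma)T^{d+2}\rceil$. By (4) and (a), $P\le P_0+CT^{-d}$. Proposition 2(a), applied to subsequences, shows that the sequence is regular. Proposition 2(b) then gives

$$R+(\alpha+o(1))\sum_l\frac1{x_l}\le C.\tag{8}$$

By Proposition 3(a), $x_l\ge\kappa/y$. By Proposition 3(b), $L\le CL_0$. Thus $x_l\le Cy$, and Proposition 3(c) applies. Substituting it into (8) confines each $x_l$ to a compact subset of $(0,\infty)$.

Now (6) forces $x_l\to\alpha/\gamma$, the unique minimizer of $\alpha/x+\gamma\log x$. The sequence was arbitrary, so for small $c$ only finitely many arrays compete. Hence the minimum is attained. □

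By Appendix B, $\delta_0$ stops whp within $O(T)$ slots of the change on the optimal array. Only $O(T^d)$ of its $\Theta(T^{d(d+2)})$ sensors have been reached by then.

## VI. Numerical Example

Table III of [1] uses $d=2$, $\rho=0.01$, $\rho_1=0.2$, $r=0.1$ and unit penalties. The samples are Gaussian with identity covariance, and the mean changes from $(0,0)$ to $(0,\pm1)$.

Here $q_i=q_i'=1/2$, $q(1,2)=q(2,1)=2$, and $\mathsf E_i\ell_j^\eta=e^{\eta(\eta-3)/2}$ for distinct types $i,j$. All the assumptions hold, and both types are clear. We find $t_i=48^{1/3}$ and $\zeta\approx0.0282$, so $\alpha/\gamma\approx0.308$.

| $c$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-6}$ | $10^{-8}$ | $10^{-10}$ |
|---|---|---|---|---|---|---|
| Side given by (7) | 0.9 | 2.4 | 4.0 | 10.2 | 15.0 | 20.2 |
| Best of the sides 1, 2, 5, 10 in [1] | 2 | 5 | 5 | 10 | 10 | 10 |

This comparison is only illustrative. Formula (7) is asymptotic, and the simulations in [1] use different thresholds.

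## VII. Conclusion and Future Work

Under Assumptions 1–3, we have determined the optimal linear and rectangular arrays for two-stage SCD with a uniform origin and a small delay cost. The optimum is finite although sensors are free, and the optimal rectangle is asymptotically square.

We have not treated the ties excluded by Assumption 3, nonuniform origins, or other planar shapes. For general shapes, the boundary cost should depend on the orientation of the boundary, which suggests an anisotropic isoperimetric problem.

## Appendix A: Proof of Lemma 1

The case $j=0$ is trivial. Fix $j\in\mathcal I$, and condition on a typical propagation. Call $h$ *near* if $A_h\cap A_k\ne\emptyset$, and *far* otherwise.

A far history has $\mathbb E\ell_j(A_h)=1$, and $\sum_hw_h\le L(1-\rho)^{-k-1}$. By Markov's inequality, far histories contribute at most $Le^{CT}$ whp.

For each fixed $\eta\in(0,1)$,

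$$\sum_{h\text{ near}}w_h^\eta\le e^{CT}.\tag{9}$$

To see this, use subadditivity of $x^\eta$ to sum over start times and untruncated jump sequences. For given jumps, at most $(CT)^d\prod(1+J)^d$ origins give a near history. There are $O(T)$ jumps, and $\sum_J(1+J)^d\rho_e^{\eta J}<\infty$. This proves (9).

Suppose that $\mu_j>0$. For small $\eta$, both $\mathsf E_0\ell_j^\eta$ and $\mathsf E_i\ell_j^{-\eta}$ are less than one. Therefore

$$\mathbb E\left[\big(\ell_j(A_h)/\ell_j(A_k)\big)^\eta\right]\le e^{-\kappa|A_h\triangle A_k|}.\tag{10}$$

By (9), subadditivity and Markov's inequality, near histories contribute at most $e^{CT}\ell_j(A_k)$ whp. For $k\ge\lambda$, the true history contributes at least $e^{-CT}\ell_j(A_k)$. Bernstein's inequality gives $\log\ell_j(A_k)=\mu_j|A_k|+O(\sqrt\beta\log T)$ whp.

If $\mu_j<0$, then $\mathbb E\ell_j(A_h)^\eta\le1$ for small $\eta$. Near histories then contribute at most $e^{CT}$ whp. Assumption 3 excludes $\mu_j=0$.

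It remains to show that $X_k^{(j)}\ge Le^{-CT}$ whp. This is immediate for $k=0$. For $k\ge1$, keep only the histories that start at $k$ and affect one sensor. They give $X_k^{(j)}\ge\kappa L\bar\ell$, where $\bar\ell$ is the average of $\ell_j$ over slot $k$. By convexity, $\mathbb E\bar\ell^{-\eta}\le C$ for small $\eta$, so $\bar\ell\ge e^{-T}$ whp. A union bound over $k$ finishes the proof. □

## Appendix B: Proof of Proposition 1

**Lemma 2.** *For regular arrays with $L\le T^{10}$, whp for all $j\in\mathcal I_0\setminus\{i\}$ and $\lambda+t_0\le k<\lambda+H$,*

$$\Pi_{k+1}^{(j)}\le e^{-\kappa T}\big(\Pi_k^{(j)}+\Pi_k^{(0)}\big).$$

*Proof.* Let $E$ be the following event. Some row contains three consecutive runs of $\lfloor\epsilon T\rfloor$ sensors such that, on each run, $f_i$ has the strictly largest likelihood among $f_0,\dots,f_I$ for the samples of slot $k+1$. For small $\epsilon$, a typical propagation has covered three such runs. Hence $E$ holds whp when $\theta=i$.

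Now work under the unconditional law. The affected sensors of a row form an interval, so one of any three consecutive runs is wholly affected or wholly unaffected. If $\Theta_{k+1}=j\ne i$, the samples of that run have a common density other than $f_i$. A Chernoff bound and a union bound give

$$\mathbb E[\Pi_{k+1}^{(j)}\mathbf 1_E\mid\mathcal F_k]=\mathbb P(\Theta_{k+1}=j,\ E\mid\mathcal F_k)\le Le^{-\kappa T}\big(\Pi_k^{(j)}+\Pi_k^{(0)}\big).$$

Apply Markov's inequality, decrease $\kappa$, and sum over $k\le2H$. □

We also need an elementary fact. Suppose that $0<\xi_{t+1}\le\varepsilon\xi_t$ on $\mathcal T$, where $\varepsilon\le1/2$. Let $t^*$ be the first index with $\xi_{t^*}\le1$, and suppose that $t^*<H$. Then

$$H\wedge\min_{t\in\mathcal T}(t+\xi_t)=t^*+\xi_{t^*}+O(\varepsilon)=t_0+\sum_{t\in\mathcal T}(1\wedge\xi_t)+O(\varepsilon).\tag{11}$$

Indeed, the minimum is attained at $t^*-1$ or $t^*$, and $\xi_{t^*-1}\ge\max(1,\xi_{t^*}/\varepsilon)\ge1+\xi_{t^*}-2\varepsilon$. The second equality follows by summing a geometric series.

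By (2), whp both $Y_k$ and $Y_k'$ exceed $e^{\kappa\beta}$ for $k\le\lambda+t_0$. By the choice of $H_0$, both are less than one at $k=\lambda+H-1$.

On $\lambda+\mathcal T$, Lemma 1 gives $B(\Pi_k)=B_i(\Pi_k)$. Hence $Y_k'\ge Y_k$ there by Assumption 2, so $\tau'$ is the first time that $Y_k'\le1$. By Lemma 2, both sequences shrink by a factor $e^{-\kappa T}$ per slot. Thus (11) shows that the total integrand in (3) is whp $(1-r)F+rF'+O(e^{-\kappa T})$.

This integrand is always at most $\tau'+1$, so it remains to control $\tau'$. Consider the maximum likelihood decision based on one sensor's samples in slots $(k/2,k]$. Chernoff bounds for that sensor's change time and for this decision give $\mathbb EB(\Pi_k)\le Ce^{CL-\kappa k}$. Also $\mathbb E\Pi_k^{(0)}=(1-\rho)^{k+1}$. Therefore

$$\mathbb P(\tau'>k)\le\mathbb EY_k+\mathbb EY_k'\le Ce^{\beta+CL-\kappa k}.$$

It follows that $\mathbb E(\tau')^2\le T^C$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(T^{-m})$ for every $m$. □

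## Appendix C: Proof of Proposition 2

Suppose that the origin is at distance $xT$ from a wall approached at speed $u_e$, and farther than $2MT$ from the other walls. Summing the affected lengths or areas over the slots gives, for a typical propagation and $0\le t\le H$,

$$|A_{\lambda+t}|=\omega\big[t^{d+1}-p_e(t-xT/u_e)_+^{d+1}\big]+o(\beta).\tag{12}$$

Additional walls can only reduce this number.

By (2), for every array and origin, whp $F\ge(t_i-o(1))T$ and $F'\ge(t_i'-o(1))T$. If $\log L\ge\epsilon\beta$, the first bound improves to $(t_i+\kappa)T$. If $n_-/T$ is bounded, a positive fraction of the origins lie within $u_et_iT/2$ of a wall. For these origins, (12) gives the same improvement. This proves (a).

Now let the arrays be regular. Let $\varphi_e(x)\ge1$ solve

$$\varphi^{d+1}-p_e(\varphi-x/u_e)_+^{d+1}=1.$$

This function is continuous and equals one for $x\ge u_e$. By (2) and (12), uniformly over the origins considered in (12),

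$$\mathbb E[F\mid S]=t_iT\,\varphi_e(x/t_i)+o(T).$$

The same holds for $F'$ with $t_i'$. In particular, the bulk values are $t_iT+o(T)$ and $t_i'T+o(T)$.

Substitute $x=u_e(1-z)s$ in the region $\{(x,s):x\ge0,\ 1<s\le\varphi_e(x)\}$. The Jacobian is $u_es$, and the region becomes $0<z\le1$, $1<s\le(1-p_ez^{d+1})^{-1/(d+1)}$. Hence

$$\sum_{e=1}^2\int_0^\infty(\varphi_e(x)-1)\,dx=\zeta.$$

A Riemann sum now shows that the two walls normal to direction $l$ add $(\zeta t_i^2+o(1))T^2/n_l$ to the bulk mean of $F$. They add $(\zeta(t_i')^2+o(1))T^2/n_l$ to that of $F'$. When $d=2$, origins near a corner contribute $O(T^3/(n_1n_2))=o(T^2/n_-)$. Averaging over the types proves (b). □

## Appendix D: Localization and a Renewal Lemma

In Appendices D and E, the arrays are regular, and we condition on $\theta=i$ and on a bulk origin. Distances are in the maximum norm.

The *core* $\mathcal Q$ consists of the cells within distance $\epsilon T$ of $S$ in the slots $\lambda+[t_0/2,3t_0/4]$. We choose $\epsilon$ so small that a typical propagation covers distance $2\epsilon T$ by slot $\lambda+t_0/4$.

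A history is *local* if it contains $\mathcal Q$ and stays within distance $MT$ of $S$. For $t\in\mathcal T$, let $\hat X_t^{(j)}$ be the part of $X_{\lambda+t}^{(j)}$ due to local histories. Put $\Lambda_t=\log\hat X_t^{(i)}$.

The joint law of these sums and of the samples within distance $2MT$ of $S$, indexed relative to $S$, depends on neither the array nor the bulk origin.

**Lemma 3.** *If $M$ is large enough, then whp for all $t\in\mathcal T$ and all $j$ with $\mu_j>0$,*

$$X_{\lambda+t}^{(j)}=\hat X_t^{(j)}\big(1+O(e^{-T})\big).$$

*Moreover, whp $\Lambda_{t+1}-\Lambda_t\ge\kappa T$ for $t_0\le t<H$.*

*Proof.* The true history is local and whp contributes at least $e^{-CT}\ell_j(A_{\lambda+t})\ge e^{\kappa\beta}$. Far histories contribute only $e^{o(\beta)}$.

If a history misses a core cell, it also misses, in all earlier slots, the half-line or quadrant that points from this cell away from its origin. It therefore misses $\kappa\beta$ affected cells.

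If a near history goes beyond distance $MT$, its last affected set contains at least $(M-C)T$ truly unaffected sensors, because that set is connected.

Thus every near history that is not local has $|A_h\triangle A_{\lambda+t}|\ge(M-C)T$. Divide their total contribution by $\ell_j(A_{\lambda+t})$. By (9) and (10), this ratio has $\eta$th moment at most $e^{CT-\kappa MT}$, with constants independent of $M$. For large $M$, Markov's inequality proves the first claim.

Together with Lemma 1, this gives whp

$$\Pi_{\lambda+t}^{(0)}=(L/v_i)\,e^{-\Lambda_t}\big(1+O(e^{-T})\big).\tag{13}$$

Lemma 2 now proves the second claim in the *reference array*, whose sides are all $\lceil T^2\rceil$. The claim transfers to other arrays because the law of $(\Lambda_t)$ is the same. □

For a sequence $z=(z_t)$, define

$$\mathsf F(z)=H\wedge\min_{t\in\mathcal T}\big(t+e^{z_t-\Lambda_t}\big).$$

This is nondecreasing in each $z_t$. For a constant sequence, write $\Psi_i(z)=\mathbb E\mathsf F(z)$.

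**Lemma 4.** *(a) For constants $z,z'=\beta+o(\beta)$,*

$$T^d\big(\Psi_i(z)-\Psi_i(z')\big)=\Big(\frac{t_i}{d+1}+o(1)\Big)(z-z')+o(1).$$

*(b) Let $z_t,z_t'\in[\beta-y^2,\beta+y^2]$ be functions of the samples in slots $(\lambda+t-y^{1.1},\lambda+t]$. Suppose that the mean of $|z_t-z_t'|$ given the propagation tends to zero, uniformly over $t\in\mathcal T$ and typical propagations. Then $\mathbb E\mathsf F(z)-\mathbb E\mathsf F(z')=o(T^{-d})$.*

*Proof.* Let $g(x)=1\wedge e^{-x}$ and $g_1(x)=e^{-x}\mathbf 1_{\{x\ge0\}}$. By (11) and Lemmas 1 and 3, whp

$$\mathsf F(z)=t_0+\sum_{t\in\mathcal T}g(\Lambda_t-z_t)+O(e^{-\kappa T}).\tag{14}$$

The derivative of $g(\Lambda_t-x)$ in $x$ is $g_1(\Lambda_t-x)$. We estimate its mean by smoothing first with the core samples and then with some of the delays.

Write $\phi_\sigma$ for the centered normal density with standard deviation $\sigma$, and $\psi_\sigma$ for the centered Cauchy density with scale $\sigma$. Shifting the argument of either by $o(\sigma)$ changes it by $o(1)\psi_\sigma$, uniformly.

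*Step 1: Random signs.* Let $K=\lfloor T^{0.9}\rfloor$. Let $\mathcal M$ be the set of $m\in\{1,\dots,K\}$ with $G_{2K+1-m}+G_{2K+m}=1$. For $m\in\mathcal M$, put $\varepsilon_m=1$ if $G_{2K+m}=1$, and $\varepsilon_m=-1$ otherwise.

Indices belong to $\mathcal M$ independently with a fixed positive probability. So whp $|\mathcal M|\ge\kappa K$, and every subinterval of $[1,K]$ of length $\sqrt T/4$ contains at least $\kappa\sqrt T$ of them.

Let $\mathcal R$ consist of the cells of layers $K+1,\dots,3K-1$ in slots $[\lambda_K,\lambda_{3K})$. Whp $\lambda<\lambda_K\le\lambda_{3K}\le CK$, so $\mathcal R$ precedes $\mathcal Q$ in time.

Let $\mathcal G$ be generated by the propagation except for the signs, together with all samples outside $\mathcal Q\cup\mathcal R$. The signs affect only cells of $\mathcal R$. They are therefore independent and fair given $\mathcal G$.

Flipping $\varepsilon_m$ moves the arrival times of $2m-1$ layers by one slot. These layers contain $s_0(2m-1)$ sensors, where $s_0=1$ for $d=1$ and $s_0=8K$ for $d=2$. Thus

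$$|A_{\lambda+t}|=\bar V_t+W,\qquad W=\frac{s_0}2\sum_{m\in\mathcal M}(2m-1)\varepsilon_m,$$

where $\bar V_t$ is a $\mathcal G$-measurable function of the propagation.

*Step 2: Decomposition of $\Lambda_t$.* We work on the whp event that the core is affected. Let $U=\log\ell_i(\mathcal Q)-q_i|\mathcal Q|$. It is a centered i.i.d. sum with variance $\sigma^2\asymp\beta$. We claim that

$$\Lambda_t=U+q_iW+\bar\Lambda_t+e_t,\tag{15}$$

where $\bar\Lambda_t$ is $\mathcal G$-measurable, $e_t$ does not depend on the core samples, and whp $e_t=o(\sigma)$.

It suffices to work in the reference array. Let $\Xi=(\theta,S,\lambda_K,\dots,\lambda_{3K})$. For any discrete variable, the posterior probability of its true value is below $\epsilon'$ times its prior probability with probability at most $\epsilon'$. This follows by summing the posterior over all such values.

The true value of $\Xi$ has prior probability at least $e^{-CK}$ whp. Taking $\epsilon'=e^{-K}$ and a union bound over times, its posterior probability is also at least $e^{-CK}$ whp.

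Let $\hat X_t^\star$ be the part of $\hat X_t^{(i)}$ due to histories that agree with $\Xi$. By (1), Lemma 3 and $K=o(T)$, whp

$$e^{-CK}\hat X_t^{(i)}\le\hat X_t^\star\le\hat X_t^{(i)}.$$

Every history in $\hat X_t^\star$ contains $\mathcal Q$ and agrees with the truth on $\mathcal R$. Changing the signs maps these histories bijectively to the corresponding new ones. It preserves their weights, because the probability of a block of geometric delays depends only on its sum. It also preserves their cells outside $\mathcal R$. Hence

$$\log\hat X_t^\star-U-\log\ell_i(A_{\lambda+t}\cap\mathcal R)$$

is $\mathcal G$-measurable. By Bernstein's inequality, whp

$$\log\ell_i(A_{\lambda+t}\cap\mathcal R)=q_i|A_{\lambda+t}\cap\mathcal R|+O(K^{(d+1)/2}\log T).$$

Also, $|A_{\lambda+t}\cap\mathcal R|-W$ is $\mathcal G$-measurable. This gives (15) with $e_t=O(K^{(d+1)/2}\log T)=o(\sigma)$. Since every local history contains $\mathcal Q$, neither $\Lambda_t-U$ nor $e_t$ depends on the core samples.

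Lemmas 1 and 3 also give $\bar\Lambda_t=q_i\bar V_t+O(\sqrt\beta\log T)$ whp.

*Step 3: Smoothing by the core.* Stone's theorem [17] applies to centered i.i.d. nonlattice sums with finite variance. It states that $\mathbb P(U\in(x,x+b])=b\phi_\sigma(x)+o(1/\sigma)$ uniformly in $x$, for each fixed $b>0$. Riemann sums then give $\mathbb Eg_1(U+x)=\phi_\sigma(x)+o(1/\sigma)$ uniformly.

Next, split $U$ into two independent centered halves. If $U\in(x,x+1]$, one half has absolute value at least $|x|/2-1$. Apply a fourth moment bound to that half and Stone's theorem to the other. This gives

$$\mathbb P(U\in(x,x+1])\le C\sigma^{-1}(1+|x|/\sigma)^{-4}.$$

Summing with exponential weights gives the same bound for $\mathbb Eg_1(U+x)$. The geometric mean of the two error bounds yields

$$\mathbb Eg_1(U+x)=\phi_\sigma(x)+o(1)\psi_\sigma(x)\quad\text{uniformly in }x.\tag{16}$$

*Step 4: Smoothing by the signs.* Let $\Sigma^2=\sigma^2+q_i^2\operatorname{Var}(W\mid\mathcal G)$. Whp $\Sigma\asymp K^{d+1/2}$, so

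$$T^d+\sqrt\beta\log T\ll\Sigma\ll\beta.$$

We claim that whp

$$\sup_x\big|\mathbb E[\phi_\sigma(x+q_iW)\mid\mathcal G]-\phi_\Sigma(x)\big|\le\frac C{K\Sigma}=O(T^{-d-1.1}).\tag{17}$$

Put $s=q_is_0\xi/2$. By Fourier inversion, the left side is at most

$$\int e^{-\sigma^2\xi^2/2}\left|\prod_{m\in\mathcal M}\cos((2m-1)s)-\prod_{m\in\mathcal M}e^{-(2m-1)^2s^2/2}\right|d\xi.$$

We split the integral into three ranges.

- For $|s|\le1/(2K)$, expanding $\log\cos$ bounds the difference by $CK^5s^4e^{-\kappa K^3s^2}$. Its integral is $O(K^{-5/2}/s_0)=O(1/(K\Sigma))$.
- For $1/(2K)\le|s|\le T^{-1/2}$, at least $\kappa\sqrt T$ indices of $\mathcal M$ lie in $[1/(4|s|),1/(2|s|)]$. For these, $(2m-1)|s|\in[1/3,1]$. Both products are therefore at most $e^{-\kappa\sqrt T}$ in absolute value.
- For $|s|\ge T^{-1/2}$, we have $\sigma|\xi|\ge\kappa T^{0.1}$, so the Gaussian factor makes the integral negligible.

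This proves (17). Since $\psi_\sigma\le C\psi_\sigma*\phi_\sigma$ and $\psi_\sigma*\phi_\Sigma\le C\psi_\Sigma$, it also gives

$$\mathbb E[\psi_\sigma(x+q_iW)\mid\mathcal G]\le C\psi_\Sigma(x)+O(T^{-d-1.1}).$$

*Step 5: Conclusion.* An event of probability $p$ has conditional probability at most $\sqrt p$, outside a set of probability $\sqrt p$. Hence the exceptional events remain negligible given $\mathcal G$.

In (15), integrate over $U$ using (16), and remove the shift $e_t$. Then integrate over the signs, and replace $\bar\Lambda_t$ by $q_i\bar V_t$. Whp, uniformly in $x$ and $t\in\mathcal T$, we obtain

$$\mathbb E[g_1(\Lambda_t-x)\mid\mathcal G]=\phi_\Sigma(x-q_i\bar V_t)+o(1)\psi_\Sigma(x-q_i\bar V_t)+O(T^{-d-1.1}).\tag{18}$$

For a typical propagation, the points $q_i\bar V_t$ run from below $\beta/2$ to above $3\beta/2$, with gaps of order $T^d=o(\Sigma)$. Within $o(\beta)$ of $\beta$, the gaps are $(1+o(1))(d+1)T^d/t_i$. So for $x=\beta+o(\beta)$,

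$$\sum_t\phi_\Sigma(x-q_i\bar V_t)=\frac{t_i+o(1)}{(d+1)T^d},\qquad\sum_t\psi_\Sigma(x-q_i\bar V_t)\le CT^{-d}.\tag{19}$$

Sum (18) over $t$, take expectations, and integrate from $z'$ to $z$. With (14), this proves (a).

In (b), the relevant slots come after $\mathcal Q\cup\mathcal R$, so $z_t$ and $z_t'$ are $\mathcal G$-measurable. By (18), the mean of $|g(\Lambda_t-z_t)-g(\Lambda_t-z_t')|$ given $\mathcal G$ is whp at most

$$C|z_t-z_t'|\big(\psi_\Sigma(\beta-q_i\bar V_t)+T^{-d-1.1}\big).$$

The last factor depends only on the propagation. Condition on the propagation, and sum over $t$ using (19). This proves (b). □

## Appendix E: Proof of Proposition 3

By (2), times before $\lambda+t_0$ whp do not affect $F$ or $F'$. Hence (13) gives

$$\mathbb EF=\Psi_i\Big(\beta+\log\frac{aL}{(1-r)v_i}\Big)+o(T^{-d}).\tag{20}$$

We will find numbers $\Gamma_i$, independent of the array, such that $R_i=T^d(\mathbb EF'-\Gamma_i)$ satisfies

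$$\begin{cases}R_i\ge-Cy&\text{always},\\ R_i\ge-o(1)&\text{if }L\ge L_0,\\ R_i=\Big(\dfrac{(1-\chi_i)t_i}{d+1}+o(1)\Big)\log\dfrac L{L_0}+o(1)&\text{in the range of part (c)}.\end{cases}\tag{21}$$

The proposition then follows from (20), (21) and Lemma 4(a), with

$$P_0=\sum_iv_i\Big[(1-r)\Psi_i\Big(\beta+\log\frac{aL_0}{(1-r)v_i}\Big)+r\Gamma_i\Big].$$

By Lemmas 1 and 3, whp for $t\in\mathcal T$,

$$Y'_{\lambda+t}=\frac{e^{\beta-\Lambda_t}}{rv_i}\Big(b_{0i}L+\sum_{j\in\mathcal I\setminus\{i\}}b_{ji}v_jX^{(j)}_{\lambda+t}\Big)\big(1+O(e^{-T})\big).\tag{22}$$

### A. Types With $q_i'<q_i$

Such a type is masked, since $\eta_i=0$ by Jensen's inequality. By Lemma 1, the terms with $\mu_j>0$ exceed the other terms in (22) by a factor $e^{\kappa\beta}$. By Lemma 3, they can be replaced by their local versions.

Thus $\mathbb EF'$ is within $o(T^{-d})$ of a number $\Gamma_i$ that does not depend on the array. This proves (21) for these types.

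### B. Reduction to Small Histories

From now on, $\mu_j<0$ for all $j\in\mathcal I\setminus\{i\}$. We use two facts about histories at time $\lambda+t$.

First, a history that does not cover the whole array has $w_h\le1$. It determines all the jumps of at least one radius, and each such jump has probability at most $1-\rho_e\le1-\rho$.

Second, at most $e^{C\sqrt V}$ histories with a given origin have $|A_h|=V$. Their nested affected sets are encoded by at most two integer partitions of total size $V$, with $O(V^2)$ further choices for slot zero.

Call $h$ *small* if $|A_h|\le y^{1.1}$. For $\mathcal O\subseteq\mathcal A$, define

$$Z_s=\sum_{j\in\mathcal I\setminus\{i\}}b_{ji}v_j\sum_{\substack{h\text{ small}\\ \text{with origin }s}}w_h\ell_j(A_h),\qquad D(\mathcal O)=\sum_{s\in\mathcal O}(b_{0i}+Z_s).$$

We suppress their dependence on $t$. For nonempty $\mathcal O$, put

$$z_t(\mathcal O)=\beta+\min\Big\{y^2,\ \log\frac{D(\mathcal O)}{rv_i}\Big\}.$$

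Let $\mathcal N$ be the set of sensors within distance $3MT/2$ of $S$. Let $\eta\in(0,1)$ satisfy $\eta<\eta_i$. Given a typical propagation, $\mathbb E\ell_j(A_h)^\eta\le e^{-\kappa|A_h|}$. Small histories with origins outside $\mathcal N$ contain no truly affected cell. The two facts therefore give

$$\mathbb EZ_s^\eta\le C\quad(s\in\mathcal A),\qquad\mathbb EZ_s\le e^{Cy^{0.55}}=T^{o(1)}\quad(s\notin\mathcal N).\tag{23}$$

By (22) and monotonicity, every nonempty $\mathcal O$ satisfies

$$\mathbb EF'\ge\mathbb E\mathsf F(z(\mathcal O))-o(T^{-d}).\tag{24}$$

In the range of part (c), the sum over histories that are not small has $\eta$th moment at most

$$CL\sum_{V>y^{1.1}}e^{C\sqrt V-\kappa V}+Le^{CT-\kappa L}\le e^{-\kappa y^{1.1}}.$$

The second term accounts for histories that cover the array, using the summation that proved (9). So whp this sum is at most $T^{-10}$. By (23), the cap $y^2$ is whp inactive. Hence in this range

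$$\mathbb EF'=\mathbb E\mathsf F(z(\mathcal A))+o(T^{-d}).\tag{25}$$

### C. The Remaining Masked Types

Set $\Gamma_i=\mathbb E\mathsf F(z(\mathcal N))$, which does not depend on the array. The two lower bounds in (21) follow from (24).

Since $\eta_i<1/(d+2)$, strict Jensen's inequality gives a $j\in\mathcal I\setminus\{i\}$ with $\mathsf E_i\ell_j^{1/(d+2)}>1$. Let $\mathsf I$ be the Legendre transform of $\eta\mapsto\log\mathsf E_i\ell_j^\eta$. By convex duality, some $x_*>0$ has $\mathsf I(x_*)<x_*/(d+2)$.

By Cramér's theorem [18], the mean of $V$ independent copies of $\log\ell_j$ lies in any given neighborhood of $x_*$ with probability at least $e^{-V(\mathsf I(x_*)+o(1))}$. So there are $x,\iota>0$ with $\iota<x/(d+2)$ such that, for large $V$, a set $A$ of $V$ affected cells satisfies

$$\mathbb P\big(\ell_j(A)\ge e^{xV}\big)\ge e^{-\iota V}.$$

Choose $\xi$ with $d(d+2)/x<\xi<d/\iota$. Consider a history that jumps at once to a set of order $\sqrt y$ sensors and then stalls, with $(\xi+o(1))y$ cells in total. It is small, and its weight is $e^{-O(\sqrt y)}$.

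The affected region contains $T^{d-o(1)}$ disjoint spatial translates of this history. Since $\iota\xi<d$, whp one of them has likelihood ratio at least $T^{x\xi-o(1)}$. Thus $D(\mathcal N)\ge L_0T^\kappa$ whp.

On that event,

$$0\le z_t(\mathcal A)-z_t(\mathcal N)\le\frac{D(\mathcal A\setminus\mathcal N)}{L_0T^\kappa},$$

and the difference is always at most $2y^2$. By (23), its mean given a typical propagation tends to zero in the range of part (c). Lemma 4(b) and (25) give $R_i=o(1)$, as required.

### D. Clear Types

We need a law of large numbers for the unaffected part of the array.

**Lemma 5.** *Define $Z_s$ on all of $\mathbb Z^d$, with every sample drawn from $f_0$. There is a number $m_*=m_*(c)\in[b_{0i},T^{o(1)}]$ such that*

$$\mathbb E\left|\log\frac{D(\mathcal O)}{m_*|\mathcal O|}\right|\to0$$

*uniformly over sets $\mathcal O$ with $y^{-5}\le|\mathcal O|/L_0\le y^5$.*

*Proof.* Consider a small history with $V>y^{0.9}$ cells. Let $N_1\ge N_2\ge\cdots$ be the sizes of its affected sets, counted backward in time. Some $k$ has $kN_k\ge V/(1+\log V)$, since otherwise $\sum_kN_k<V$. The history therefore contains a cylinder of at least $y^{0.89}$ cells, namely its $k$th last affected set times the last $k$ slots.

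Group these terms of $Z_s$ by $j$ and by one such cylinder. Put all terms with $V\le y^{0.9}$ into one further group. This writes $Z_s=\sum_\nu Z_{s,\nu}$, with at most $y^C$ groups. Define

$$\mathsf m(x)=b_{0i}+\sum_\nu\mathbb E(Z_{s,\nu}\wedge x).$$

This function is continuous, with values in $[b_{0i},e^{Cy^{0.55}}]$. Choose $x$ with $x=L_0\mathsf m(x)$. Put $m_*=\mathsf m(x)$ and $x^\pm=xe^{\pm y^{0.1}}$. We first show that

$$\mathsf m(x^+)=(1+o(1))\,\mathsf m(x^-).\tag{26}$$

For the group with $V\le y^{0.9}$, Minkowski's inequality gives $\mathbb EZ_{s,\nu}^{1+\epsilon}\le e^{Cy^{0.9}}$ for small $\epsilon$. Since $x^-\ge T$, this group contributes $o(1)$ to $\mathsf m(x^+)-\mathsf m(x^-)$.

Any other group factors as $Z_{s,\nu}=e^{U'}Z'$. Here $U'$ is the sum of $\log\ell_j$ over the $N\ge y^{0.89}$ cells of the cylinder, and $Z'$ is independent of $U'$. Let $\tilde{\mathbb P}$ give these cells density $f_j$, and let $E$ be an independent unit exponential variable. A change of measure gives

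$$\mathbb E(Z_{s,\nu}\wedge x^\pm)=\mathbb E\Big[Z'\,\tilde{\mathbb P}\big(U'\le\log(x^\pm/Z')+E\mid Z'\big)\Big].\tag{27}$$

Cramér's moderate deviation theorem [19, Ch. VIII] applies to i.i.d. sums with exponential moments. For $0\le w=o(\sqrt N)$, it states that the standardized sum is at most $-w$ with probability

$$\Phi(-w)\exp\big\{w^3N^{-1/2}\varsigma(w/\sqrt N)\big\}\big(1+O((1+w)/\sqrt N)\big).$$

Here $\Phi$ is the standard normal distribution function, and $\varsigma$ is analytic near zero.

For $w\le y^{0.3}$, a shift of $w$ by $O(y^{0.1}/\sqrt N)$ changes this expression by a factor $1+o(1)$, because $y^{0.4}=o(\sqrt N)$. Above the mean, the central limit theorem gives the same conclusion. For $w>y^{0.3}$, the shifted probability is at most $e^{-\kappa y^{0.6}}$. So, uniformly in $z$,

$$\tilde{\mathbb P}(U'\le z+2y^{0.1})\le(1+o(1))\,\tilde{\mathbb P}(U'\le z)+e^{-\kappa y^{0.6}}.$$

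Insert this in (27). Since $\mathbb EZ'=\mathbb EZ_{s,\nu}$, the additive errors sum to at most $e^{Cy^{0.55}-\kappa y^{0.6}}=o(1)$. This proves (26).

Let $\bar D=D(\mathcal O)/(m_*|\mathcal O|)$. Define $\bar D^\pm$ in the same way, with each $Z_{s,\nu}$ truncated at $x^\pm$. By (26), $\mathbb E\bar D^\pm\to1$. Each summand shares samples with at most $y^C$ others, so

$$\operatorname{Var}\bar D^-\le\frac{y^Cx^-}{m_*|\mathcal O|}\le y^Ce^{-y^{0.1}},\qquad\mathbb P(\bar D\ne\bar D^+)\le\frac{|\mathcal O|\,\mathsf m(x^+)}{x^+}\le y^Ce^{-y^{0.1}}.$$

Since $\bar D^+\ge\bar D^-$, it follows that $\mathbb E|\bar D^+-1|\to0$.

On the event $\{\bar D=\bar D^+,\ \bar D^-\ge1/2\}$, we have $|\log\bar D|\le2|\bar D^+-1|$. The complement has probability at most $y^Ce^{-y^{0.1}}$. Finally, $\bar D\ge T^{-o(1)}$ and $\mathbb E\bar D\le T^{o(1)}$ imply $\mathbb E\log^2\bar D\le Cy^2$. The Cauchy–Schwarz inequality completes the proof. □

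Set $\Gamma_i=\Psi_i\big(\beta+\log(m_*L_0/(rv_i))\big)$. Since $D(\mathcal O)\ge b_{0i}$, (24) and Lemma 4(a) give $R_i\ge-Cy$.

Let $\mathcal E$ be the set of sensors within distance $2y^{1.1}$ of a wall, and let $\mathcal O_0=\mathcal A\setminus(\mathcal N\cup\mathcal E)$. Regularity gives $|\mathcal O_0|\sim L$. Given a typical propagation, $(Z_s)_{s\in\mathcal O_0}$ has the law described in Lemma 5. Lemmas 4(b) and 5 therefore give

$$\mathbb E\mathsf F(z(\mathcal O))=\Psi_i\Big(\beta+\log\frac{m_*|\mathcal O|}{rv_i}\Big)+o(T^{-d})\tag{28}$$

for every $\mathcal O\subseteq\mathcal O_0$ with $y^{-5}\le|\mathcal O|/L_0\le y^5$.

If $L\ge L_0$, choose $\mathcal O$ with $|\mathcal O|\sim L_0$. Then (24), (28) and Lemma 4(a) give $R_i\ge-o(1)$.

In the range of part (c), use (23) with $1/(d+2)<\eta<\min(1,\eta_i)$. Such an $\eta$ exists because the type is clear. Since $\log(1+x)\le x^\eta/\eta$, the mean of $z_t(\mathcal A)-z_t(\mathcal O_0)\ge0$ given a typical propagation is at most

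$$C\,\frac{\mathbb ED(\mathcal N)^\eta}{L^\eta}+C\,\frac{\mathbb ED(\mathcal E)}L\le\frac{CT^d}{L^\eta}+\frac{T^{o(1)}}{n_-}\to0.$$

By (25) and Lemma 4(b), $\mathbb EF'=\mathbb E\mathsf F(z(\mathcal O_0))+o(T^{-d})$. Now (28) and Lemma 4(a) give the last line of (21). This proves Proposition 3. □
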